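\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that Eliminating Majority Illusion\\
in Directed Grids is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a directed network of red and blue vertices where blue is the majority, a
vertex is under \emph{majority illusion} if more than half of its out-neighbors
are red. Jana and Roy proved that deciding whether $k$ recolorings can remove all
illusion is NP-complete on directed grids. Their proof routes variable and clause
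gadgets along a rectilinear drawing of a planar monotone formula. We give a
short proof of the same theorem from \textsc{Planar Vertex Cover}. The input
graph is placed in the grid by explicit coordinates, and one checkerboard rule
then determines all colors and orientations.
\end{abstract}

\section{Introduction}

An opinion held by a minority can look dominant to an agent who sees only its own
contacts. This effect is called \emph{majority illusion}~\cite{LYW}, and one
remedy is to persuade a few agents to change their opinion~\cite{FLL}. Jana and
Roy~\cite{JR} studied this remedy in directed networks. Each vertex is blue ($B$)
or red ($R$), and a vertex is \emph{under illusion} if its red out-neighbors
outnumber its blue ones. Their problem is the following.

\begin{tcolorbox}[colback=gray!10!white,colframe=black,boxrule=0.4pt,arc=1mm]
\textsc{Directed Illusion-Free Recoloring (Difr)}:\\
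\textbf{Input:} A directed graph $G$, a coloring $f:V(G)\to\{B,R\}$ with a strict
blue majority, and an integer $k\ge 0$.\\
\textbf{Question:} Can the colors of at most $k$ vertices be changed so that no
vertex is under illusion?
\end{tcolorbox}

Their main theorem \cite[Theorem~1]{JR} states that \textsc{Difr} is NP-complete
on \emph{directed grids}, that is, on full rectangular grids in which every edge
is given one direction.

\subsection{Our Contribution.}

We give a simpler proof of this theorem. A vertex with exactly two out-neighbors,
both red, demands that one of the two be recolored. This is a vertex cover
constraint, and we use no other kind. The clause gadgets and variable cycles
of~\cite{JR} therefore disappear, along with the counting argument showing that
each cycle encodes a truth value.

What remains is to fit a planar graph into the grid so that every edge becomes a
path of length $2$ modulo $4$. We draw a spanning tree with its levels two rows
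apart, and draw the other edges as nested arches above it. Raising an arch by one
row adds $2$ to its length, so one of two consecutive heights always works. This
replaces the routing of gadgets in~\cite{JR} and the spacing and alternation
conditions that the routing must maintain.

We use only two results without proof: \textsc{Vertex Cover} is NP-complete on
planar graphs~\cite{GJS}, and a plane embedding of a planar graph can be computed
in polynomial time~\cite{HT}. In particular, we need no theorem on grid or
rectilinear drawings.

\subsection{Related Works.}

The closest work is~\cite{JR}, which contains the only earlier proof that we know
of. We keep two of its ideas: the blue \emph{controller} vertex that sees two red
vertices, which appears in undirected form in Fioravantes et al.~\cite{FLL}, and
pointing the unused grid edges at blue vertices. Fioravantes and
Mc~Inerney~\cite{FM} reduced planar \textsc{Vertex Cover} to a different problem,
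that of eliminating illusion in undirected planar graphs by deleting vertices.

Our other tools are classical. Clark et al.~\cite{CCJ} proved \textsc{Vertex
Cover} hard on unit disk graphs by subdividing edges along Valiant's grid
drawing~\cite{Val}, and our reduction follows the same general plan.
Observation~\ref{obs:fold} is the folding rule of Chen et al.~\cite{CKJ}, which
includes Poljak's double subdivision of an edge~\cite{Pol}. The nesting of
non-tree edges around a spanning tree underlies Tur\'an's encoding of planar
graphs~\cite{Tur}. Drawing vertices as horizontal bars comes from visibility
representations~\cite{RT,TT}; these have been built from spanning
trees~\cite{CLL} and used to prove hardness on grids~\cite{EGT}. What we add is
the combination of these tools, with the choice of arch heights and the
checkerboard rule that make it short.

\section{Preliminaries}

\textbf{Notation.} We view $\mathbb{Z}^2$ as a graph in which points at distance
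one are adjacent. A point $(x,y)$ is \emph{even} or \emph{odd} according to the
parity of $x+y$, so every edge has one even and one odd end. We write $\tau(K)$
for the minimum size of a vertex cover of an undirected graph $K$, which may have
loops and parallel edges.

\subsection{Structural Properties.}

Suppose that $u,w,v$ are distinct vertices and that $w$ is incident with exactly
two edges, $uw$ and $wv$. To \emph{fold} this pair of edges is to contract both,
merging $u,w,v$ into one vertex $z$.

\begin{observation}\label{obs:fold}
A fold decreases $\tau$ by exactly one.
\end{observation}

\begin{proof}
Take a cover of the folded graph. If it contains $z$, replace $z$ by $u$ and $v$;
otherwise add $w$. This covers the original graph with one more vertex.
Conversely, take a cover of the original graph. If it contains at least two of
$u,w,v$, replace them by $z$. Otherwise it contains $w$ and neither $u$ nor $v$,
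and we delete $w$. This covers the folded graph with at least one vertex fewer.
\end{proof}

\section{Hardness Reduction}

A proposed recoloring can be checked in polynomial time, so \textsc{Difr} is in
NP and only hardness needs proof.

\subsection{NP-completeness of \textsc{Difr} on Grid Graphs}

We reduce from the following NP-complete problem~\cite{GJS}.

\smallskip\noindent
\textsc{Planar Vertex Cover.}\\
\textit{Input.} A simple planar graph $H$ and an integer $k\ge0$.\\
\textit{Question.} Is $\tau(H)\le k$?

\smallskip\noindent
We may assume that $H$ is connected. Otherwise, add a vertex adjacent to a new
leaf and to one vertex of each component. This preserves planarity and increases
$\tau$ by exactly one.

\begin{theorem}\label{thm:grid}
\textsc{Difr} is NP-complete on directed grids.
\end{theorem}

\begin{proof}
Let $(H,k)$ be a connected instance with $n$ vertices and $m$ edges. Fix a plane
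embedding of $H$ and a rooted spanning tree $T$, and let $d(v)<n$ be the depth of
$v$ in $T$.

Walk once around $T$, staying close to it and starting and finishing at the root.
The walk crosses each non-tree edge twice, once at each end. Give the
\emph{stamps} $4,8,12,\dots$, in order of occurrence, to the following events:
the first arrival at a vertex $v$ (stamp $a_v$), the last departure from $v$
(stamp $b_v$), and the two crossings of a non-tree edge $e$ (stamps $s_e<t_e$).
The start and the finish count as the first arrival at and the last departure
from the root. The stamps have two properties.

\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \emph{A stamp made at $u$ lies in $[a_v,b_v]$ if and only if $v$
is $u$ or an ancestor of $u$.} Indeed, from $a_v$ to $b_v$ the walk goes around
exactly the subtree rooted at $v$.
\item\label{P2} \emph{Any two intervals $[s_e,t_e]$ are nested or disjoint.}
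Indeed, the walk bounds a disk containing $T$, and each non-tree edge runs
outside this disk between its two crossings. Two disjoint curves outside a disk
cannot have alternating ends on its boundary.
\end{enumerate}

\noindent\textbf{Embedding of $H$.} We draw each vertex as a \emph{bar} and each
edge as a \emph{link} (see Figure~\ref{fig:layout}).

\begin{enumerate}[label=(\roman*)]
\item The bar of $v$ is the horizontal segment from $(a_v,2d(v))$ to
$(b_v,2d(v))$.
\item The link of a tree edge between a parent $u$ and its child $v$ is the
vertical segment from $(a_v,2d(u))$ to $(a_v,2d(v))$. Its length is $2$.
\item Let $uv$ be a non-tree edge with stamp $s$ at $u$ and stamp $t>s$ at $v$.
Its link is the \emph{arch}
\[
(s,2d(u))\ \to\ (s,h)\ \to\ (t,h)\ \to\ (t,2d(v)),
\]
made of two vertical \emph{legs} and a horizontal \emph{roof}. We choose
$h\in\{2n+t-s,\ 2n+t-s+1\}$ so that $h-d(u)-d(v)$ is odd. The length of the arch
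is then
\[
(t-s)+2\bigl(h-d(u)-d(v)\bigr)\equiv 2 \pmod 4 .
\]
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.3,font=\small]
\draw[black!12] (3,-1) grid (33,20);
\draw[line width=2.2pt] (4,0)--(32,0) (8,2)--(16,2) (20,2)--(28,2);
\draw[thick] (8,0)--(8,2) (20,0)--(20,2) (12,2)--(12,19)--(24,19)--(24,2);
\foreach \x in {4,6,...,32} {\fill[red] (\x,0) circle (0.33);}
\foreach \x in {8,10,12,14,16,20,22,24,26,28} {\fill[red] (\x,2) circle (0.33);}
\foreach \y in {4,6,...,18}
  {\fill[red] (12,\y) circle (0.33); \fill[red] (24,\y) circle (0.33);}
\foreach \x in {13,15,...,23} {\fill[red] (\x,19) circle (0.33);}
\foreach \x/\lab in {4/a_r,8/a_u,12/s_e,16/b_u,20/a_v,24/t_e,28/b_v,32/b_r}
  {\node[anchor=base] at (\x,-2.5) {$\lab$};}
\node at (31,1) {$r$};
\node at (15,3) {$u$};
\node at (27,3) {$v$};
\node[right] at (24.3,19) {$h=19$};
\end{tikzpicture}
\caption{The drawing of a triangle with root $r$, tree edges $ru$ and $rv$, and
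non-tree edge $e=uv$. Bars are thick and links are thin. The dots are the red
vertices; every other grid point is blue.}
\label{fig:layout}
\end{figure}

\begin{lemma}\label{lem:drawing}
The bars are pairwise disjoint, and so are the links. The link of $uv$ joins the
bars of $u$ and $v$, and meets bars only at its two ends.
\end{lemma}

\begin{proof}
By \ref{P1}, distinct vertices of equal depth have disjoint intervals
$[a_v,b_v]$, and the ends of every link lie on the stated bars. The interior of a
tree link lies between two consecutive even rows, so it meets no bar. Consider a
leg rising from the bar of $u$. By \ref{P1}, every other bar that meets its
column belongs to an ancestor of $u$, and so lies below the leg. Distinct
vertical segments have distinct stamps as their columns. Roofs lie above row
$2n$, while bars and tree links lie below it.

It remains to compare two arches. If their intervals are disjoint, so are the
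arches. Otherwise, by \ref{P2}, one interval lies strictly inside the other and
is shorter by at least $8$. Its arch is then strictly lower than the other roof
and lies strictly between the other legs.
\end{proof}

Let $S$ be the subgraph of $\mathbb{Z}^2$ formed by the bars and links. Call its
odd points \emph{controllers}. All ends of bars and links are even, so by
Lemma~\ref{lem:drawing} each controller has exactly two neighbors in $S$. Let
$H'$ be the graph whose vertices are the even points of $S$, with one edge for
each controller, joining its two neighbors in $S$. Put $q=(|V(H')|-n)/2$.

\begin{lemma}\label{lem:cover}
$\tau(H')=\tau(H)+q$.
\end{lemma}

\begin{proof}
Passing from $S$ to $H'$ halves lengths. Thus in $H'$ each bar has an even number
of edges and each link has an odd number. Split the edges of each bar, and all
but the last edge of each link, into consecutive pairs. Links meet bars only in
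columns divisible by $4$, so the middle vertex of every pair has degree two. The
paired edges form a forest with one tree for each bar, so we can fold the pairs
one after another. This shrinks each bar to a vertex and each link to an edge,
leaving $H$. Every fold removes two vertices, so there are $q$ folds, and
Observation~\ref{obs:fold} gives the claim.
\end{proof}

\noindent\textbf{Construction of the grid $G$.} There are $2m+2$ stamps, so $S$
lies in $\{0,\dots,L\}^2$ for $L=2n+8m+8$. Let $G$ be the full grid on
$\{0,\dots,2L\}^2$, with its coloring $f$ and its orientation given by this rule.
\begin{quote}
Color the even points of $S$ red and all other points blue. Direct the edges of
$S$ from odd to even, and all other edges from even to odd.
\end{quote}
Blue is the strict majority, since $S$ contains fewer than half of the points.
Set $k'=k+q$. The instance $(G,f,k')$ is built in polynomial time. Every odd
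point is blue, and the only edges leaving odd points are those of $S$. Hence:

\begin{enumerate}[label=(P\arabic*),start=3]
\item\label{P3} \emph{The out-neighbors of a controller are exactly the two ends
of its edge in $H'$, and both are red. No other vertex has a red out-neighbor.}
\end{enumerate}

By Lemma~\ref{lem:cover}, it suffices to show that $\tau(H')\le k'$ if and only
if $(G,f,k')$ is a yes-instance.

\textit{Forward Direction.} Take a vertex cover of $H'$ of size at most $k'$ and
recolor it blue. By \ref{P3}, each controller now has a blue vertex among its two
out-neighbors, and no other vertex has a red out-neighbor. So no vertex is under
illusion.

\textit{Backward Direction.} By \ref{P3}, a recoloring that removes all illusion
must change an out-neighbor of every controller. The red vertices that it changes
therefore form a vertex cover of $H'$, and there are at most $k'$ of them.
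\end{proof}

The same instances settle two variants. In $p$-\textsc{Difr}~\cite{JR}, the goal
is that at least a $p$ fraction of the out-neighbors of each vertex be blue. In
the undirected problem~\cite{FLL}, neighbors take the place of out-neighbors.
Part (ii) below recovers \cite[Corollary~1]{JR}.

\begin{corollary}
\textup{(i)} For every fixed rational $p\in(0,\frac12]$, $p$-\textsc{Difr} is
NP-complete on directed grids. \textup{(ii)} The undirected version of
\textsc{Difr} is NP-complete on subgraphs of grids.
\end{corollary}

\begin{proof}
Both problems are in NP. For (i), a controller needs $\lceil 2p\rceil=1$ blue
out-neighbor, so both directions above are unchanged. For (ii), keep all vertices
of $G$ but only the edges of $S$, without directions. Then \ref{P3} holds for
neighbors in place of out-neighbors, and the same argument applies.
\end{proof}

\section{Conclusion}

The hardness of \textsc{Difr} on directed grids is that of planar vertex cover.
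It already arises when every vertex under illusion has just two out-neighbors and
needs a single recoloring. The reduction uses edge directions to make the unused
part of the grid harmless. For that reason it does not answer the question,
raised in~\cite{JR}, of whether the undirected problem is hard on full grids.

\end{document}
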